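# External-Null AKTD: An Elementary Proof of the FDP Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based training data detection can lose control of false discoveries when its null statistics are asymmetric. Wang, Wang and Lv correct for this with a penalty computed from an external null sample, and prove a high-probability bound on the false discovery proportion (FDP). The difficult part of their proof is a citation of the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant. We give a short proof of their theorem from first principles. We add a point mass at infinity to the null distribution and average over the last threshold at which a sample exceeds its allowance. Jensen's inequality then reduces the bound over all thresholds to the Chernoff bound for one binomial variable. The argument needs no martingale, saddle point or quantile transform. It keeps the original assumptions and penalty, and covers null distributions with atoms.

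## 1 Introduction

An audit of a language model reports a list of texts suspected of being training data. The list is useful only if few of its entries are false. Knockoff-based training data detection (KTD) estimates the number of false entries from the negative tail of a signed statistic [Hu et al., 2025]. This estimate can be too small when the null statistics lean positive.

Asymmetry-adjusted KTD (AKTD), due to Wang et al. [2026], adds a penalty to the estimate. Their main theorem states that a penalty computed from an external null sample keeps the FDP below a chosen level with high probability. Since the threshold depends on the data, they bound the null counts at all thresholds at once. This is where they invoke the sharp DKW inequality, whose proof is much harder than the rest of their argument.

We prove the theorem without assuming any concentration inequality. The key observation is that

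$$(u+\varepsilon)\log(1+\lambda/u)$$

is a convex function of $1/(u+\varepsilon)$, and that this change of variable does not involve $\lambda$. A random crossing location can therefore be replaced by one fixed location before $\lambda$ is chosen. What remains is the usual calculation for a single binomial tail.

Section 4 states the three steps of the argument, and Appendix A proves them in full.

## 2 Related Work

**Knockoffs and calibrated FDP bounds.** The knockoff+ threshold is due to Barber and Candès [2015]. FDP envelopes based on the DKW inequality appear in Genovese and Wasserman [2004], and Gazin et al. [2024] apply that inequality separately to a calibration sample and a test sample. The procedure and theorem studied here belong to Wang et al. [2026]. We keep two elementary steps of their proof: the union bound over the two samples, and the deterministic passage from a valid penalty to an FDP bound.

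**Uniform deviation inequalities.** Dvoretzky et al. [1956] proved their inequality with an unspecified leading constant. Massart [1990] obtained the sharp constant by a long analytic argument. Reeve [2024] gave a much shorter proof, together with local refinements, using a reverse martingale and a saddle point. Le Boudec [2026] presents a further simplification. We had access to only part of the abstract of that paper, so we cannot compare with it step by step or exclude an overlap.

**Sources of the present argument.** Reeve's proof is the closest one we have examined. The weights in our Proposition 1 are those of his martingale, and for continuous distributions the proposition amounts to optional stopping for that martingale. Decomposition by an extreme crossing is classical [Smirnov, 1944, Birnbaum and Tingey, 1951]. The last scalar estimate is the lemma of Hoeffding [1963], whose short proof we repeat. Our contribution is the harmonic-mean step that removes the saddle point, along with a direct derivation of the weights for arbitrary distributions.

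## 3 Preliminaries

**Statistics and tail counts.** Let $W_1,\dots,W_n$ be real statistics. Let $\mathcal H_0\subseteq[n]$ index the nulls, and put $n_0=|\mathcal H_0|$. For $t>0$, write

$$R(t)=\#\{j:W_j\ge t\},\qquad N(t)=\#\{j:W_j\le -t\}.$$

Let $V_+(t)$ and $V_-(t)$ be the same two counts restricted to $j\in\mathcal H_0$.

**Same-null calibration.** Given $\mathcal H_0$, the null statistics and the calibration statistics $C_1,\dots,C_M$ are independent with a common distribution. A known number $\bar n_0$ satisfies $n_0\le\bar n_0$. Nothing is assumed about the non-null statistics, which may depend on all the other variables.

**The penalty.** Define the odd function

$$g_t(y)=\mathbf 1\{y\ge t\}-\mathbf 1\{y\le -t\},$$

and put $\widehat d_M(t)=M^{-1}\sum_{i=1}^M g_t(C_i)$. For $\alpha\in(0,1)$, let $L=\log(4/\alpha)$. The penalty of Wang et al. is

$$B_\alpha(t)=\bar n_0\Big(\max\{\widehat d_M(t),0\}+\sqrt{2L/M}\Big)+\sqrt{2\bar n_0L}.$$

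**The selection rule.** Fix $q_{\rm int}\in(0,1)$. The threshold $\tau$ is the smallest $t\in\{|W_j|:W_j\neq0\}$ such that

$$1+N(t)+B_\alpha(t)\le q_{\rm int}\,(R(t)\vee1).$$

AKTD selects $\{j:W_j\ge\tau\}$, so

$$\mathrm{FDP}=\frac{V_+(\tau)}{R(\tau)\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

If no $t$ qualifies, then $\tau=\infty$, nothing is selected, and $\mathrm{FDP}=0$.

## 4 Methodology

We first consider one sample $Y_1,\dots,Y_m$, with $m\ge1$, drawn independently from an arbitrary distribution $\mu$ on $\mathbb R$. We then apply the result to the null sample and to the negated calibration sample.

### 4.1 Adding Mass at Infinity

A *ray* is an interval of $\overline{\mathbb R}=[-\infty,\infty]$ that contains $+\infty$. Fix $\varepsilon>0$, and let $k$ range over the integers with $m\varepsilon<k\le m$. Define

$$u_k=k/m-\varepsilon\in(0,1),\qquad I_k=\text{the largest ray with }\mu(I_k)\le u_k.$$

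The largest ray exists: the union of all rays of mass at most $u_k$ is the union of an increasing sequence of them, so it also has mass at most $u_k$. The rays $I_k$ increase with $k$.

Call $k$ a *crossing* of $y\in\overline{\mathbb R}^m$ if $I_k$ contains at least $k$ coordinates of $y$. Let $E_k$ be the set of $y$ whose largest crossing is $k$, and put $P_k=\mu^{\otimes m}(E_k)$.

**Proposition 1 (Added-mass inequality).** *For every $\lambda>0$,*

$$\sum_k P_k\Big(1+\frac{\lambda}{u_k}\Big)^k\le(1+\lambda)^m. \tag{1}$$

Placing extra mass $\lambda$ at $+\infty$ multiplies the product measure of $E_k$ by at least $(1+\lambda/u_k)^k$. These sets are disjoint, and the whole space now has mass $(1+\lambda)^m$. Appendix A.1 gives the details.

### 4.2 Reduction to One Binomial Bound

**Proposition 2 (Uniform bound on rays).** *Outside an event of probability at most $e^{-2m\varepsilon^2}$, every ray $I$ satisfies*

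$$\#\{i:Y_i\in I\}\le m\,(\mu(I)+\varepsilon). \tag{2}$$

This is the one-sided DKW–Massart inequality, which we derive from (1) in Appendix A.2. Any violation of (2) produces a crossing, so it suffices to bound $\sum_kP_k$. Jensen's inequality allows us to replace the index $k$ in (1) by its harmonic mean under weights proportional to $P_k$. The resulting inequality is exactly a binomial Chernoff bound.

### 4.3 The External-Null Certificate

**Theorem 1 (External-null certificate; Wang et al., 2026, Theorem 1).** *In the setting of Section 3,*

$$\mathbb P(\mathrm{FDP}\le q_{\rm int})\ge1-\alpha,\qquad \mathrm{FDR}\le q_{\rm int}(1-\alpha)+\alpha\le q_{\rm int}+\alpha.$$

The link with Proposition 2 is that $g_t+1$ is the sum of the indicators of two rays. The proof is in Appendix A.3.

The proof in fact gives both conclusions with $\alpha/2$ in place of $\alpha$, for the same penalty $B_\alpha$. This gain comes only from bounding deviations in one direction, and it would also follow from Massart's one-sided inequality.

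## 5 Comparison with Earlier Proofs

The proof of Wang et al. is short once the sharp DKW inequality is granted. We therefore compare complete arguments, supplying their citation with the proof of Reeve [2024]. Lemma numbers in the table refer to Reeve's paper.

| Task | Wang et al. with Reeve's proof | This paper |
|---|---|---|
| Cover all thresholds | Reverse martingale, Doob's inequality on dyadic grids, and a limit (Lemmas 1–2) | Add the masses of finitely many disjoint sets |
| Choose $\lambda$ | Saddle point built from an implicit function lemma, two continuous optimizers, and the intermediate value theorem (Lemmas 3–4) | Jensen's inequality, then an explicit formula |
| Handle the endpoints | Truncation and continuity of an inverse relative entropy (Lemmas 5–7) | No separate step |
| Obtain the exponent | Lower bound on binary relative entropy (Lemma 8) | $x(1-x)\le1/4$ |

**Limitations and scope.** Reeve's argument also yields local bounds, which Theorem 1 does not need and which we do not prove. Our result concerns the certified penalty under same-null calibration. It makes no claim about bootstrap penalties or mismatched calibration pools.

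## 6 Conclusion

The external-null certificate follows from additivity of measure, Jensen's inequality and one second-derivative bound. Averaging over the last crossing before choosing the exponential parameter reduces the uniform bound to a single binomial calculation, with no loss in the constants.

## Appendix A: Proofs

### A.1 Proof of the Added-Mass Inequality

If $y\in E_k$, then $I_k$ contains exactly $k$ coordinates of $y$. Indeed, if it contained $\ell>k$ of them, then $\ell$ would be a larger crossing, because $I_k\subseteq I_\ell$.

Moving these $k$ coordinates within $I_k$ leaves the count in every $I_\ell$ with $\ell\ge k$ unchanged, so the point stays in $E_k$. Hence $E_k$ is a disjoint union, over the $k$-element sets $S\subseteq[m]$, of products

$$I_k^{\,S}\times A_S,\qquad A_S\subseteq(\overline{\mathbb R}\setminus I_k)^{[m]\setminus S}.$$

Let $\nu=\mu+\lambda\delta_{+\infty}$. This measure agrees with $\mu$ outside $I_k$, and

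$$\nu(I_k)=\mu(I_k)+\lambda\ge(1+\lambda/u_k)\,\mu(I_k).$$

Therefore $\nu^{\otimes m}(E_k)\ge(1+\lambda/u_k)^kP_k$. The sets $E_k$ are disjoint and $\nu^{\otimes m}$ has total mass $(1+\lambda)^m$, so summing over $k$ gives (1). ∎

### A.2 Proof of the Uniform Bound on Rays

Suppose a ray $I$ violates (2) and contains exactly $k$ sample points. Then $k>m\varepsilon$ and $\mu(I)<u_k$. So $I\subseteq I_k$, and $k$ is a crossing. It thus suffices to bound $P=\sum_kP_k$, and we may assume $P>0$.

Put $w_k=P_k/P$ and define $p$ by

$$\frac1{p+\varepsilon}=\sum_k\frac{w_k}{u_k+\varepsilon}.$$

The number $p$ lies between the smallest and largest $u_k$, so $0<p<1$. It does not depend on $\lambda$.

For $u,\lambda>0$ and $z=1/(u+\varepsilon)\in(0,1/\varepsilon)$,

$$(u+\varepsilon)\log\Big(1+\frac\lambda u\Big)=\int_0^\lambda\frac{u+\varepsilon}{u+s}\,ds=\int_0^\lambda\frac{ds}{1+(s-\varepsilon)z}. \tag{3}$$

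The last integrand is the reciprocal of a positive affine function of $z$, so (3) is convex in $z$.

Divide (1) by $P$, take logarithms, and recall that $k=m(u_k+\varepsilon)$. Jensen's inequality, applied first to the logarithm and then to (3), gives

$$\log(1+\lambda)-\frac{\log P}{m}\ \ge\ \sum_kw_k(u_k+\varepsilon)\log\Big(1+\frac\lambda{u_k}\Big)\ \ge\ (p+\varepsilon)\log\Big(1+\frac\lambda p\Big). \tag{4}$$

The function $h(\theta)=\log(1-p+pe^\theta)$ satisfies $h(0)=0$, $h'(0)=p$ and $h''=h'(1-h')\le1/4$. Thus $h(\theta)\le p\theta+\theta^2/8$. Taking $\lambda=p(e^{4\varepsilon}-1)$ in (4) yields

$$\frac{\log P}{m}\le h(4\varepsilon)-4\varepsilon(p+\varepsilon)\le-2\varepsilon^2.\qquad ∎$$

### A.3 Proof of the External-Null Certificate

Condition on $\mathcal H_0$ and put $d_0(t)=\mathbb E\,g_t(C_1)$. We have

$$g_t(y)=\mathbf 1\{y\ge t\}+\mathbf 1\{y>-t\}-1.$$

So Proposition 2 with $\varepsilon=\sqrt{L/(2m)}$ shows that any i.i.d. sample satisfies

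$$\sum_{i=1}^mg_t(Y_i)\le m\,\mathbb E\,g_t(Y_1)+\sqrt{2mL}\qquad\text{for all }t>0,$$

outside an event of probability at most $e^{-L}=\alpha/4$.

Apply this to the null statistics and to $-C_1,\dots,-C_M$, using that $g_t$ is odd. With probability at least $1-\alpha/2$, for all $t>0$,

$$V_+(t)-V_-(t)\le n_0d_0(t)+\sqrt{2n_0L},\qquad d_0(t)\le\widehat d_M(t)+\sqrt{2L/M}.$$

(If $n_0=0$, the first inequality reads $0\le0$.) Since $n_0\le\bar n_0$, these inequalities give $V_+(t)\le V_-(t)+B_\alpha(t)$ for all $t>0$.

On this event, either $\tau=\infty$ and $\mathrm{FDP}=0$, or

$$V_+(\tau)\le N(\tau)+B_\alpha(\tau)\le q_{\rm int}\,(R(\tau)\vee1).$$

Averaging over $\mathcal H_0$ gives $\mathbb P(\mathrm{FDP}>q_{\rm int})\le\alpha/2\le\alpha$. Finally, $\mathrm{FDP}\le1$ implies

$$\mathrm{FDR}\le q_{\rm int}+(1-q_{\rm int})\,\mathbb P(\mathrm{FDP}>q_{\rm int})\le q_{\rm int}(1-\alpha)+\alpha\le q_{\rm int}+\alpha.\qquad ∎$$
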